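# Exact Efficiency Bounds and Optimal Visit Schedules for Varying-Coefficient Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the coefficient functions of a varying-coefficient mixed effects model can be estimated from $N$ measurements when the number of subjects and their visit times can be chosen. The answer is governed by $S$, the sum of the square roots of the eigenvalues of the within-subject covariance. On a finite grid, for every positive definite covariance, the smallest integrated generalized least squares variance over all approximate designs is exactly $S^2/N$. An explicit mixture of determinantal point processes attains it, whereas designs with equal numbers of visits can lose an unbounded factor. In continuous time we consider periodic Sobolev coefficients of order $s>1$, Gaussian data with measurement error, and a continuous periodic covariance with Lipschitz eigenfunctions and $S<\infty$. We obtain the first two terms, with exact constants, of the minimax risk over all estimators and all designs that adapt between subjects. If the random effect has positive variance everywhere, reaching this accuracy requires a budget of order $N^{1/(4s+2)}$ visits per subject. The upper bounds do not need normality, and under a further smoothness condition they do not need the covariance to be known.

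**Keywords** Functional varying coefficient models · Within-subject correlation · Optimal design · Determinantal point processes · Second-order minimax risk

## 1 Introduction

Longitudinal and functional data are often costly to collect. An investigator with a fixed number of measurements must decide how many subjects to enrol, and how often and when to measure each of them. Repeated measurements on one subject are partly redundant, but they also allow that subject's random effect to be removed. Efficiency depends on the balance between these two effects.

We study this balance in the model

$$Y_{ij}=\mathbf x_i^T\boldsymbol\alpha(t_{ij})+\eta_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n. \tag{1}$$

Here $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_p)^T$ is unknown, the random effects $\eta_i$ have mean zero and covariance $\Sigma$, and the errors have variance $\sigma^2$. The covariates are bounded and standardized so that $E\mathbf x_i\mathbf x_i^T=I_p$.

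Most work on model (1) and its relatives takes the design as given. Zhu et al. (2012) studied local linear estimation. Lin and Carroll (2000) found that conventional kernel estimating equations gain nothing from the correlation, and Wang (2003) showed how a modified kernel method does gain from it. Zhou et al. (2018) and Cai et al. (2021) developed covariance-weighted global smoothers, the latter for model (1). Cai et al. also made two observations about design. In their simulations, more subjects with fewer visits did better at a comparable total number of measurements. In their imaging example, 15 randomly chosen sites out of 83 gave estimates close to those from complete curves. These observations raise the question of what the best design is and what it achieves.

Convergence rates do not answer it. For independent visit times and $N$ measurements, the minimax rate for a mean of smoothness $s$ is $N^{-2s/(2s+1)}+n^{-1}$ (Cai and Yuan 2011). For later developments see Zhang and Wang (2016), Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026). This rate is the same for every number of visits between $1$ and $N^{1/(2s+1)}$.

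The design literature treats parametric means with correlated errors (Sacks and Ylvisaker 1966; Mentré et al. 1997) and visit times for prediction (Ji and Müller 2017). The choice of which coordinates to observe on each unit also arises in split questionnaires (Chipperfield and Steel 2009) and multilevel estimation (Schaden and Ullmann 2020; Croci et al. 2023), where the optimum is computed numerically. For smooth noiseless curves, multilevel Monte Carlo attains the root-$N$ rate by sampling at unequal resolutions (Heinrich and Sindambiwe 1999). We know of no closed-form optimum for a general covariance, and of no sharp minimax theory over designs for model (1).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator and put

$$S=\operatorname{tr}\Sigma^{1/2}=\sum_k\lambda_k^{1/2}.$$

We prove the following.

(i) On a finite grid, with the errors included in a positive definite $\Sigma$, the optimal approximate design has integrated variance exactly $S^2/N$. We give this design explicitly. For diagonal $\Sigma$ the formula reduces to the allocation of Neyman (1934).

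(ii) For Gaussian data, the minimax risk $R_N$ over estimators and over designs that adapt between subjects satisfies $NR_N\to pS^2$. This holds on a grid. It also holds for periodic Sobolev coefficients of order $s>1$ when $\sigma=0$ and $\Sigma$ is continuous, with eigenfunctions as smooth as the coefficients.

(iii) In the periodic Gaussian model with $\sigma>0$, Lipschitz eigenfunctions and $S<\infty$,

$$R_N/p=P_N+\{2\sqrt{\kappa_s}\,S+o(1)\}\,\sigma\sqrt D/N.$$

Here $P_N$ is Pinsker's bound without a random effect, $D\asymp N^{1/(2s+1)}$ is an effective dimension, and $\kappa_s\in[1/3,1]$ depends only on $s$. When $\Sigma(t,t)>0$ everywhere, the proof also determines the order of the optimal number of visits.

The construction rests on the fact that a determinantal schedule has a resolvent of $\Sigma$ as its mean information. For matrices this identity appears in Mutný et al. (2020). Related Poisson-augmented and continuous sampling schemes appear in Dereziński (2019) and Belhadji et al. (2020). Our step is to mix these schedules so that they meet a lower bound valid for every design. The passage from a trace constraint to a square-root bound parallels Gill and Massar (2000). The minimax lower bounds use the van Trees inequality (Gill and Levit 1995), which Belitser and Levit (1995) applied to the problem of Pinsker (1980).

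Section 2 constructs the designs and the estimator, and Section 3 states the results. Section 4 gives a numerical illustration and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Methods

The domain $\mathcal T$ is either a grid of $G$ sites or the circle $\mathbb R/\mathbb Z$. Let $\mu$ be the uniform distribution on $\mathcal T$. Inner products and norms of functions are those of $L^2(\mu)$. We identify a kernel with its integral operator, write $\psi_k$ for the orthonormal eigenfunctions of $\Sigma$, and use $\preceq$ for the positive semidefinite order.

On a grid, each site is measured at most once per subject. We then absorb the errors into $\eta_i$, so that $\Sigma$ is the full covariance and formally $\sigma=0$.

A *schedule* is a finite list $\mathbf t=(t_1,\dots,t_m)$, of length $|\mathbf t|=m$. Put $\Sigma_{\mathbf t}=\{\Sigma(t_j,t_k)\}$ and

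$$V_{\mathbf t}=\Sigma_{\mathbf t}+\sigma^2I_m,\qquad I_{\mathbf t}(g,h)=g(\mathbf t)^TV_{\mathbf t}^{-1}h(\mathbf t),\qquad I_{\mathbf t}(g)=I_{\mathbf t}(g,g),$$

using the pseudo-inverse if necessary. An *approximate design* is a finite measure $\xi$ on nonempty schedules. Its mass $n(\xi)$ is the number of subjects. Its cost and information operator are defined by

$$c(\xi)=\int|\mathbf t|\,d\xi,\qquad \langle g,\mathcal I_\xi h\rangle=\int I_{\mathbf t}(g,h)\,d\xi .$$

For independent visit times, the information per subject is the operator $f\gamma_1(\mathcal I+\mathcal A)$ of Cai et al. (2021). On a grid, $\operatorname{tr}\mathcal I_\xi^{-1}$ is the usual integrated variance criterion for generalized least squares, per coefficient function.

### 2.1 Determinantal schedules

For $u>0$, let $\mathcal D_u$ be the probability law on schedules, including the empty one, given by

$$\mathcal D_u(d\mathbf t)=\frac1{Z(u)}\,\frac{\det V_{\mathbf t}}{u^m\,m!}\,\mu^m(d\mathbf t),\qquad m=0,1,2,\dots. \tag{2}$$

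**Proposition 1** *Let $\Sigma$ be continuous. Suppose that $\sigma>0$, or that $\Sigma_{\mathbf t}$ is nonsingular whenever the visit times are distinct. Then $\mathcal D_u$ has intensity $\sigma^2/u+M_u(t,t)$, where $M_u=\Sigma(\Sigma+u)^{-1}$. For continuous $g$ and $h$,*

$$\int I_{\mathbf t}(g,h)\,d\mathcal D_u=\langle g,(\Sigma+u)^{-1}h\rangle,\qquad \int|\mathbf t|\,d\mathcal D_u=\frac{\sigma^2}u+\operatorname{tr}M_u. \tag{3}$$

Mixtures of these laws therefore have mixtures of resolvents as their information operators. We always discard empty schedules from a mixture. The main example is

$$\xi=\int_{u_0}^\infty\mathcal D_u\,\nu(du),\qquad \nu(du)=\frac{du}{\pi\sqrt{u-u_0}}. \tag{4}$$

Since $\int(\lambda+u)^{-1}\nu(du)=(\lambda+u_0)^{-1/2}$, this design has

$$\mathcal I_\xi=(\Sigma+u_0)^{-1/2},\qquad c(\xi)=\sigma^2u_0^{-1/2}+\operatorname{tr}\{\Sigma(\Sigma+u_0)^{-1/2}\}. \tag{5}$$

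For $\sigma=0$ we take $u_0=0$, and then $c(\xi)=S$.

### 2.2 Design and estimation for varying-coefficient functions

On a grid, the parameter class is $\Theta=\{\boldsymbol\alpha:\max_l\|\alpha_l\|\le L\}$. On the circle, let $e_0=1$, $e_k=\sqrt2\cos(2\pi k\,\cdot)$ and $e_{-k}=\sqrt2\sin(2\pi k\,\cdot)$ for $k\geq1$. Put $w_k=\max(1,|k|)$ and

$$\|g\|_s^2=\sum_k w_k^{2s}\langle g,e_k\rangle^2,\qquad \Theta=\{\boldsymbol\alpha:\max_l\|\alpha_l\|_s\le L\}.$$

For $\sigma>0$, let $K$ solve $\sigma^2\sum_kw_k^s(K^s-w_k^s)_+=NL^2$. Pinsker's weights, their effective dimension and their risk are

$$T_k=\{1-(w_k/K)^s\}_+,\qquad D=\sum_kT_k^2,\qquad P_N=\frac{\sigma^2}N\sum_kT_k=\frac{L^2}{K^{2s}}+\frac{\sigma^2D}N. \tag{6}$$

Both $K$ and $D$ are asymptotic to positive multiples of $N^{1/(2s+1)}$.

The spacing of visits at scale $1/K$ also affects the second-order risk. Let $v(\omega)=(1-|\omega|^s)_+^2$. For a pattern $z\in\mathbb R^b$ define

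$$\kappa(z)=\frac{\int v(\omega)\,\big|\sum_{j=1}^be^{2\pi\mathrm i\omega z_j}\big|^2d\omega}{b\int v(\omega)\,d\omega},\qquad \kappa_s=\inf_{b\ge1,\;z\in\mathbb R^b}\kappa(z). \tag{7}$$

A single point has $\kappa(z)=1$. For $s>1$, the function $v$ dominates $(1-|\omega|)_+^2$, whose Fourier transform is nonnegative. The numerator in (7) is therefore at least $2b/3$, and so $1/3\le\kappa_s\le1$.

The procedure is as follows. When $\sigma>0$ it has two tuning parameters, a pattern $z$ with $\kappa(z)\le1$ and a number $\rho>0$.

- *Step 0.* Spend $N_0=O(N^{1/3})$ measurements on the pilot study of Lemma 1. It gives an estimate $\tilde{\boldsymbol\alpha}$ and a working pair $(\tilde\Sigma,\tilde\sigma^2)$, which replaces $(\Sigma,\sigma^2)$ in the remaining steps.
- *Step 1.* If $\sigma=0$, take the design (4) with $u_0=0$. If $\sigma>0$, take $u_0=\tilde\sigma^2/\{\kappa(z)D\}$ and modify the components of (4) with $u\ge u_1=\rho\tilde\sigma^2$. For these, draw centres from $\mathcal D_u$ with error variance $\tilde\sigma^2/b$, and replace each centre $c$ by the $b$ visits $c+z_j/K$. Call the resulting design $\xi$.
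- *Step 2.* Draw schedules from a Poisson process with intensity $a\xi$, where $a=(N-N_0)/c(\xi)$. Give each schedule to a new subject.
- *Step 3.* If $\sigma>0$, let $f_k=e_k$. If $\sigma=0$, let $f_k$ be the eigenfunctions of $\tilde\Sigma$ and put $T_k=1$. With $h_k=\mathcal I_\xi^{-1}f_k$, compute

$$\sum_kT_kf_k\Big[\langle\tilde{\boldsymbol\alpha},f_k\rangle+\frac1a\sum_i\mathbf x_i\,h_k(\mathbf t_i)^T\tilde V_{\mathbf t_i}^{-1}\{Y_i-\tilde{\boldsymbol\alpha}^T(\mathbf t_i)\mathbf x_i\}\Big]. \tag{8}$$

The estimator $\hat{\boldsymbol\alpha}$ is the $L^2$ projection of (8) onto $\Theta$, or zero if the series diverges.

**Remark 1** For $\sigma>0$, the Poisson component of $\mathcal D_u$ contributes $\sigma^2/u$ visits on average. Under the substitution $y=u_0/u$, the share of these visits in (4) has density $1/\{\pi\sqrt{y(1-y)}\}$. The bulk of the budget is thus spread over sampling frequencies up to $\kappa(z)D$ by the arcsine law, whatever the covariance.

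## 3 Optimality properties

The first result holds for every budget and every positive definite covariance.

**Theorem 1** *Let $\mathcal T$ be a grid and let $\Sigma$ be positive definite.*

*(a) For every $q>0$,*

$$\min_{c(\xi)\le N}\operatorname{tr}\mathcal I_\xi^{-q}=N^{-q}\{\operatorname{tr}\Sigma^{q/(q+1)}\}^{q+1}.$$

*The minimum is attained by a multiple of $\int_0^\infty\mathcal D_u\,u^{-1/(q+1)}du$. In particular, the smallest integrated variance is $S^2/N$.*

*(b) If the number of subjects is also limited, then*

$$\max\Big\{\frac{\operatorname{tr}\Sigma}n,\frac{S^2}N\Big\}\le\inf_{n(\xi)\le n,\;c(\xi)\le N}\operatorname{tr}\mathcal I_\xi^{-1}\le\frac{\operatorname{tr}\Sigma}n+\frac{S^2}N.$$

*(c) There is an absolute constant $c_0>0$ with the following property. For each $G\ge2$ there is a covariance for which every design of cost $N$ with a common number of visits has $\operatorname{tr}\mathcal I_\xi^{-1}\ge c_0(G/\log G)^{1/2}S^2/N$.*

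Part (a) solves the $\Phi_q$ problems of Kiefer (1974) for this model. Part (c) shows that unequal numbers of visits can be essential, however well the sites are chosen.

We next allow arbitrary estimators and sequential designs. A *procedure with budget $N$* enrols subjects one at a time. Before drawing a subject, it either stops or fixes that subject's nonempty schedule, using all earlier data and external randomization. It must satisfy $E_{\boldsymbol\alpha}\sum_i|\mathbf t_i|\le N$ throughout $\Theta$. Its maximum risk is

$$\mathcal R=\sup_{\boldsymbol\alpha\in\Theta}E_{\boldsymbol\alpha}\sum_{l=1}^p\|\hat\alpha_l-\alpha_l\|^2 .$$

Let $R_N$ be the infimum of $\mathcal R$ over all such procedures when the random effects and errors are Gaussian and $(\Sigma,\sigma)$ is known. All model parameters are fixed as $N\to\infty$. Conditions (C1)–(C4) are listed in Appendix A.1.

**Theorem 2** *Assume (C1)–(C3). Let $\mathcal T$ be a grid, or let it be the circle with $\sigma=0$. Then*

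$$NR_N\to pS^2,$$

*whether $S$ is finite or not. If $S<\infty$, the procedure of Sect. 2.2 has $\mathcal R\le\{pS^2+o(1)\}/N$ without normality. Under (C4), this also holds with $\Sigma$ unknown.*

**Theorem 3** *Assume (C1)–(C3). Let $\mathcal T$ be the circle and let $\sigma>0$. Then*

$$\frac N{\sigma\sqrt D}\Big(\frac{R_N}p-P_N\Big)\to2\sqrt{\kappa_s}\,S, \tag{9}$$

*whether $S$ is finite or not. If $S<\infty$, the procedure of Sect. 2.2 attains the upper bound in (9) on letting first $N\to\infty$, then $\rho\to0$ and $\kappa(z)\to\kappa_s$. This does not require normality. Under (C4), it also holds with $\Sigma$ and the value of $\sigma$ unknown.*

**Corollary 4** *In the setting of Theorem 3, let the data be Gaussian and let $\Sigma(t,t)>0$ for all $t$. Consider procedures with budget $N$ whose expected number of subjects is of exact order $n_N$, uniformly over $\Theta$.*

*(a) If $n_N\asymp N$, then $\liminf\mathcal R/(pP_N)>1$.*

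*(b) If $\mathcal R\le pP_N+O(\sqrt D/N)$, then $N/n_N\asymp N^{1/(4s+2)}$.*

**Remark 2** Under these conditions and $S<\infty$, the advantage of sparser sampling seen by Cai et al. (2021) cannot persist for large budgets. Spending the budget at a bounded number of visits per subject loses in the leading constant. The optimal order is the geometric mean of the two ends of the rate-optimal range $[1,N^{1/(2s+1)}]$.

**Remark 3** Letting $b\to\infty$ with $z=(1,\dots,b)$ gives $\kappa_s\le1/\int v=(s+1)(2s+1)/(4s^2)$. Hence $\kappa_s<1$ for $s\ge2$, and grouping visits at the scale of the bandwidth strictly improves the second-order constant.

## 4 Numerical illustration

We take the covariance from the simulations of Cai et al. (2021), on 83 equally spaced points of the circle. The random effect has eigenvalues $1$ and $0.25$, and the error variance is $0.09$. The full covariance operator has eigenvalues $1+\tau$, $0.25+\tau$ and $\tau=0.09/83$, the last with multiplicity 81.

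| Design | $N\operatorname{tr}\mathcal I_\xi^{-1}$ |
|---|---|
| Complete curves | $111.2$ |
| 15 sites per subject, however chosen | at least $25.8$ |
| Determinantal mixture | $17.4$ |

The first entry is $83\operatorname{tr}\Sigma$ and the last is $S^2$. The middle bound is $15(1.25+2\tau)+81^2\tau$. It follows by applying the first inequality in (A.3) below to the two leading eigenfunctions, and the second to the others.

## 5 Conclusions

In the settings studied here, the cost of the random effect under the best design is measured by $\operatorname{tr}\Sigma^{1/2}$. This quantity gives the exact optimum on a grid and the leading constant for noiseless curves. With measurement error it gives the second-order constant.

The continuous-time results assume periodicity, and a schedule cannot depend on the subject's own covariates or responses. With a separate limit on the number of subjects, we determine the grid optimum only within a factor of two. The constant $\kappa_s$ is characterized by (7), but we have no closed form for it.

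## Appendix

### A.1 Regularity Conditions and Notations

On the circle let $A_r=\sum_kw_k^{-2r}e_k\otimes e_k$. For $r>1$ this kernel is continuous and strictly positive definite, and $\operatorname{tr}A_r^{1/2}<\infty$. By Cauchy–Schwarz, $g\otimes g\preceq\|g\|_r^2A_r$.

- (C1) Subjects are independent and identically distributed. The covariates, random effect and errors are mutually independent. The covariates are bounded with $E\mathbf x\mathbf x^T=I_p$. The errors are i.i.d., the process $\eta$ is measurable, both are centred, and $\sup_tE\eta(t)^4+E\varepsilon^4<\infty$.
- (C2) On a grid, $\Sigma$ is positive definite. On the circle, $\Sigma$ is continuous and $s>1$.
- (C3) On the circle, each $\psi_k$ with $\lambda_k>0$ is Lipschitz if $\sigma>0$, and satisfies $\|\psi_k\|_s<\infty$ if $\sigma=0$.
- (C4) On the circle, $\Sigma\preceq CA_{r_1}$ for some $C<\infty$ and a known $r_1>1$.

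Conditions (C3) and (C4) are void on a grid. Every continuous stationary covariance on the circle satisfies (C3). Condition (C4) holds if $E\|\eta\|_{r_1}^2<\infty$.

Constants $C$ do not depend on $N$. Write $\Sigma_J=\sum_{j\le J}\lambda_j\psi_j\otimes\psi_j$ and $S_J=\sum_{j\le J}\lambda_j^{1/2}$, keeping only positive eigenvalues. We use the inequality $\operatorname{tr}(A+B)^{1/2}\le\operatorname{tr}A^{1/2}+\operatorname{tr}B^{1/2}$. It is the triangle inequality for the trace norm of the row operator $[A^{1/2},B^{1/2}]$.

For the pilot study, put $\delta=1/\log\log N$. On a grid let $A(t,t')=1\{t=t'\}$. On the circle let $A=A_r$, where $1<r<s$, and also $r<r_1$ if (C4) is used.

**Lemma 1** *Assume (C1) and (C2), and that either $(\Sigma,\sigma)$ is known or (C4) holds. A pilot with $O(N^{1/3})$ measurements gives estimates such that, with probability $1-O(N^{-2})$ uniformly over $\Theta$,*

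$$d_l\otimes d_l\preceq o(\delta)A,\qquad \Sigma+\delta A\preceq\gamma\tilde\Sigma\preceq\Sigma+3\delta A. \tag{A.1}$$

*Here $\mathbf d=\boldsymbol\alpha-\tilde{\boldsymbol\alpha}$, and $\gamma=\sigma^2/\tilde\sigma^2=1+o(1)$ if $\sigma>0$, while $\gamma=1$ and $\tilde\sigma=0$ if $\sigma=0$.*

*Proof* On the circle, measure $\lceil N^{1/3}\rceil$ subjects at times $(U,U,U')$, where $U$ and $U'$ are independent and uniform. The statistics

$$x_lY_1e_k(U),\qquad Y_1Y_3e_k(U)e_{k'}(U'),\qquad (Y_1-Y_2)^2/2$$

have uniformly bounded variances. Their means are, respectively,

$$\langle\alpha_l,e_k\rangle,\qquad \langle e_k,\Sigma e_{k'}\rangle+\sum_l\langle\alpha_l,e_k\rangle\langle\alpha_l,e_{k'}\rangle,\qquad\sigma^2.$$

A median-of-means estimate from $n$ observations of bounded variance has error $O\{(\log(1/\epsilon)/n)^{1/2}\}$ with probability at least $1-\epsilon$ (Lugosi and Mendelson 2019). We can thus estimate all these means for $|k|,|k'|\le k_0=\log N$ within $N^{-1/7}$, with the stated probability.

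Let $\tilde{\boldsymbol\alpha}$ and the symmetric kernel $\hat\Sigma$ be the resulting truncated series. On this event,

$$\|d_l\|_r^2=O(k_0^{-2(s-r)}),\qquad \|A^{-1/2}(\hat\Sigma-\Sigma)A^{-1/2}\|=O(k_0^{-(r_1-r)}),$$

where the second bound uses (C4). Both quantities are $o(\delta)$, and $\gamma-1=O(N^{-1/7})$. Hence $\tilde\Sigma=\hat\Sigma+2\delta A$ satisfies (A.1).

If $(\Sigma,\sigma)$ is known, take $\hat\Sigma=\Sigma$ and $\tilde\sigma=\sigma$. On a grid, measure the pilot subjects at every site and estimate the finitely many moments in the same way. □

The procedure stops and returns zero unless $\tilde\Sigma\succeq\delta A/2$ and, when $\sigma>0$, $\tilde\sigma>0$. It therefore always meets the budget. Since $\Theta$ is bounded, failure of (A.1) adds only $O(N^{-2})$ to the risk.

Steps 1–3 are unchanged when the working pair is multiplied by a positive constant. In the analysis we may therefore take $\gamma=1$ and $\tilde\sigma=\sigma$. On the event (A.1), $\tilde\Sigma\to\Sigma$ uniformly and $\operatorname{tr}\tilde\Sigma^{1/2}\to S$.

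**Lemma 2** *Assume (C1), (C2) and $S<\infty$. Given a pilot satisfying (A.1), for large $N$,*

$$E\|\hat\alpha_l-\alpha_l\|^2\le\sum_k(1-T_k)^2\langle\alpha_l,f_k\rangle^2+\frac{c(\xi)}{N-N_0}\sum_kT_k^2\langle f_k,\mathcal I_\xi^{-1}f_k\rangle .$$

*Proof* Given $(\mathbf x,\mathbf t)$, the residual vector in (8) has second moment

$$V_{\mathbf t}+(\mathbf x^T\mathbf d)(\mathbf t)(\mathbf x^T\mathbf d)(\mathbf t)^T\preceq\tilde V_{\mathbf t},$$

by (A.1) and the boundedness of $\mathbf x$. Apply the mean and variance formulas for Poisson sums, using $E\mathbf x\mathbf x^T=I_p$. The $l$th component of the correction term in (8) has mean $\langle h_k,\mathcal I_\xi d_l\rangle=\langle f_k,d_l\rangle$. Its variance is at most $a^{-1}\langle h_k,\mathcal I_\xi h_k\rangle=a^{-1}\langle f_k,h_k\rangle$.

These integrals are well defined. If $\sigma>0$, the visits have bounded intensity, so the information form extends continuously to $L^2$. If $\sigma=0$, both $h_k\otimes h_k$ and $d_l\otimes d_l$ are dominated by $\tilde\Sigma$, so the information integrands are bounded by one.

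Sum the squared biases and the variances over $k$. Projection onto the convex set $\Theta$ does not increase the error. □

**Lemma 3** *Assume (C1) and normality. Let $f_1,\dots,f_d$ be continuous and orthonormal, with $f_j(\mathbf t)$ in the range of $V_{\mathbf t}$ and $I_{\mathbf t}(f_j)\le C|\mathbf t|$ for all $\mathbf t$. Let $\pi$ be a density on $\mathbb R^d$ whose square root is continuously differentiable and compactly supported. Draw the components $\alpha_l=\sum_j\theta_{lj}f_j$ independently with $\theta_l\sim\pi$, and suppose this prior is supported in $\Theta$. Put $\mathcal J_j=E(\partial_j\log\pi)^2$. Then every procedure with budget $N$ satisfies, for all real $b_j$,*

$$\frac{\mathcal R}p\ge\sum_j(2b_j-b_j^2\mathcal J_j)-E\sum_i\sum_jb_j^2I_{\mathbf t_i}(f_j). \tag{A.2}$$

*Proof* We may assume $\mathcal R<\infty$. The rules for stopping and scheduling contribute no parameter-dependent factor to the likelihood. The score for $\theta_{lj}$ is therefore

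$$\sum_ix_{il}f_j(\mathbf t_i)^TV_{\mathbf t_i}^{-1}\{Y_i-\boldsymbol\alpha^T(\mathbf t_i)\mathbf x_i\}.$$

This is a stopped martingale with conditional variances $I_{\mathbf t_i}(f_j)$. The budget makes it bounded in $L^2$, so it has mean zero given the parameter.

Let $U_{lj}$ be this score plus $\partial_j\log\pi(\theta_l)$. Then $EU_{lj}^2=\mathcal J_j+E\sum_iI_{\mathbf t_i}(f_j)$. With $X_{lj}=\langle\hat\alpha_l,f_j\rangle-\theta_{lj}$, integration by parts in $\theta_{lj}$ gives $EX_{lj}U_{lj}=1$. Take expectations in $X_{lj}^2\ge2b_jX_{lj}U_{lj}-b_j^2U_{lj}^2$, sum over $l$ and $j$, and apply Bessel's inequality. □

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Expand the determinant in principal minors:

$$\det V_{\mathbf t}=\sum_{B\subset\{1,\dots,m\}}\sigma^{2(m-|B|)}\det\Sigma_{\mathbf t_B}.$$

Fredholm's series then gives $Z(u)=e^{\sigma^2/u}\det(I+\Sigma/u)$. The same expansion shows that $\mathcal D_u$ is the union of two independent point processes. One is Poisson with intensity $\sigma^2/u$. The other has density proportional to $\det(\Sigma_{\mathbf t}/u)$, and hence has intensity $M_u(t,t)$ (Macchi 1975). This proves the claims about the intensity and the mean length.

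Now replace $\Sigma$ by $\Sigma+g\otimes g$. The rank-one determinant formula gives

$$\det\{V_{\mathbf t}+g(\mathbf t)g(\mathbf t)^T\}=\{1+I_{\mathbf t}(g)\}\det V_{\mathbf t}.$$

If $V_{\mathbf t}$ is singular, then $\sigma=0$ and two times coincide, so both sides vanish. The same formula for operators shows that $Z(u)$ is multiplied by $1+\langle g,(\Sigma+u)^{-1}g\rangle$. Comparing the two expressions for the new normalizing constant proves (3) for $g=h$. The general case follows by polarization. □

*Proof of Theorem 1.* Since $\sum_k\lambda_k\psi_k(\mathbf t)\psi_k(\mathbf t)^T\preceq V_{\mathbf t}$, every schedule satisfies

$$\lambda_kI_{\mathbf t}(\psi_k)\le1,\qquad\sum_k\lambda_kI_{\mathbf t}(\psi_k)\le|\mathbf t|. \tag{A.3}$$

Put $i_k=\langle\psi_k,\mathcal I_\xi\psi_k\rangle$. Then $\lambda_ki_k\le n(\xi)$ and $\sum_k\lambda_ki_k\le c(\xi)$. Jensen's inequality gives $\operatorname{tr}\mathcal I_\xi^{-q}\ge\sum_ki_k^{-q}$.

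(a) By Hölder's inequality,

$$\sum_k\lambda_k^{q/(q+1)}\le\Big(\sum_k\lambda_ki_k\Big)^{q/(q+1)}\Big(\sum_ki_k^{-q}\Big)^{1/(q+1)},$$

which gives the lower bound. For $\gamma=1/(q+1)$ we have

$$\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{u^{-\gamma}}{\lambda+u}\,du=\lambda^{-\gamma}.$$

By (3), the corresponding mixture has information $\Sigma^{-\gamma}$ and cost $\operatorname{tr}\Sigma^{1-\gamma}$. Its mass on nonempty schedules is at most its cost and is therefore finite. Rescaling it to cost $N$ gives equality.

(b) The lower bound follows from (a) and $i_k\le n/\lambda_k$. For the upper bound, let $\vartheta=nS/N$ and mix $n\mathcal D_u$ with the probability density $\vartheta/\{\pi\sqrt u(u+\vartheta^2)\}$. The substitution $u=y^2$ shows that $(\lambda+u)^{-1}$ has mean $(\lambda+\vartheta\sqrt\lambda)^{-1}$ under this density. Thus

$$\mathcal I_\xi^{-1}=(\Sigma+\vartheta\Sigma^{1/2})/n,\qquad n(\xi)\le n,\qquad c(\xi)\le nS/\vartheta=N.$$

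(c) Let $k=\lceil(G/\log G)^{1/2}\rceil$. There are unit vectors $v_t\in\mathbb R^d$, $t\in\mathcal T$, with $d\le Ck\log G$, such that any $k$ of them have Gram matrix at least $I/2$. This is the restricted isometry property of random sign matrices (Baraniuk et al. 2008). Set

$$\Sigma(t,t')=1+d^{-1}v_t^Tv_{t'}+G^{-1}1\{t=t'\}.$$

For each of the three summands, rank times trace is at most one. Hence $S\le3$.

Consider a design of cost $N$ with $m$ visits per subject. If $m>k$, part (b) gives $\operatorname{tr}\mathcal I_\xi^{-1}\ge k/N$. If $m\le k$, then $V_{\mathbf t}\succeq I/(2d)$, so

$$\operatorname{tr}\mathcal I_\xi=G\int\operatorname{tr}V_{\mathbf t}^{-1}d\xi\le2dGN.$$

It follows that $\operatorname{tr}\mathcal I_\xi^{-1}\ge G^2/\operatorname{tr}\mathcal I_\xi\ge G/(2dN)$. Both bounds have the required order. □

### A.3 Proof of Theorem 2

Suppose $S<\infty$. By (5), the working design has $\mathcal I_\xi^{-1}=\tilde\Sigma^{1/2}$ and $c(\xi)=\operatorname{tr}\tilde\Sigma^{1/2}$. Lemmas 1 and 2 give $\mathcal R\le p\{S^2+o(1)\}/(N-N_0)$.

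For the lower bound, fix $J$ and apply Lemma 3 with $f_j=\psi_j$ and $b_j=\beta\lambda_j^{1/2}$, $j\le J$. By (C3), we may use a fixed smooth prior on a small cube. Then (A.3) gives

$$\mathcal R/p\ge2\beta S_J-\beta^2(N+C_J),\qquad C_J=\sum_{j\le J}\lambda_j\mathcal J_j.$$

Maximizing over $\beta$ yields $\mathcal R/p\ge S_J^2/(N+C_J)$. Let $N\to\infty$ and then $J\to\infty$. □

### A.4 Proof of Theorem 3: the upper bound

Let $S<\infty$, fix $z$ and $\rho$, and write $\kappa=\kappa(z)$. It suffices to treat an arbitrary deterministic sequence of working covariances satisfying (A.1), since the resulting bounds are then uniform. In this subsection $M_u$ and $\mathcal I_\xi$ are computed from $\tilde\Sigma$. Since $u_0\to0$, we have $\int_{u_1}^\infty u^{-1}\nu(du)=O(1)$.

*The information operator.* Define

$$(Bg)(c)=\frac1b\sum_jg(c+z_j/K),\qquad \Delta g(c)=\sum_j\{g(c+z_j/K)-Bg(c)\}^2.$$

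Then $\|B\|\le1$, both $B$ and $B^*$ tend strongly to $I$, and $\int\Delta g\,d\mu=b(\|g\|^2-\|Bg\|^2)$.

Consider a grouped schedule $\mathbf t$ with centres $\mathbf c$. Let $V^\circ=\tilde\Sigma_{\mathbf c}\otimes\mathbf 1_b\mathbf 1_b^T+\sigma^2I$, the covariance obtained by moving each visit to its centre. Separating group means from contrasts gives

$$g(\mathbf t)^T(V^\circ)^{-1}g(\mathbf t)=Bg(\mathbf c)^T(\tilde\Sigma_{\mathbf c}+\sigma^2I/b)^{-1}Bg(\mathbf c)+\sigma^{-2}\sum_{c\in\mathbf c}\Delta g(c).$$

By Proposition 1 and $(\tilde\Sigma+u)^{-1}=(I-M_u)/u$, the mean of this expression is

$$\frac{\|g\|^2-\langle g,B^*M_uBg\rangle}u+\frac1{\sigma^2}\int M_u(c,c)\,\Delta g(c)\,dc. \tag{A.4}$$

Because $\Sigma$ is compact, uniformly in $u\ge u_1$,

$$\|B^*M_uB-M_u\|\le2\|(B^*-I)\tilde\Sigma\|/u_1\to0.$$

Uniform continuity gives $\|\tilde V_{\mathbf t}-V^\circ\|\le o(1)|\mathbf t|$. Both matrices dominate $\sigma^2I$, so their inverses also differ by at most $o(1)|\mathbf t|$. By Hadamard's inequality and $Z(u)\ge1$, the density of $j$ centres is at most $(C/u)^j/j!$. Hence

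$$E\{|\mathbf t|\,|g(\mathbf t)|^2\}\le C\|g\|^2/u,\qquad u\ge u_1.$$

Replacing $V^\circ$ by $\tilde V_{\mathbf t}$ therefore changes (A.4) by $o(1)\|g\|^2/u$.

Put $F=(\tilde\Sigma+u_0)^{1/2}$ and $y(c)=\int_{u_1}^\infty M_u(c,c)\,\nu(du)$. The function $y$ is uniformly bounded, since $M_u(c,c)\le\tilde\Sigma(c,c)/u$. Integrating over $u$, we obtain

$$\mathcal I_\xi=F^{-1}+\mathcal E,\qquad\|\mathcal E-\mathcal E_0\|\to0,\qquad\langle g,\mathcal E_0g\rangle=\sigma^{-2}\int y\,\Delta g\,d\mu. \tag{A.5}$$

With $\bar y=\int y\,d\mu$, formulas (3) and (5) also give

$$c(\xi)\le\sigma\sqrt{\kappa D}+S+(b-1)\bar y+o(1). \tag{A.6}$$

*The variance.* Since $0\preceq\mathcal E_0\preceq C(I-B^*B)$, the operators $\mathcal E$ are uniformly bounded and tend strongly to zero. Also $F$ converges in norm to the compact operator $\Sigma^{1/2}$. Consequently $\|\mathcal EF\|\to0$.

Now $\mathcal I_\xi^{-1}=F(I+\mathcal EF)^{-1}$, so $\|\mathcal E\mathcal I_\xi^{-1}\mathcal E\|\to0$. The resolvent identity reads

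$$\mathcal I_\xi^{-1}=F-F\mathcal EF+F\mathcal E\mathcal I_\xi^{-1}\mathcal EF.$$

Let $T=\sum_kT_ke_k\otimes e_k$. Since $\operatorname{tr}(TF^2T)\le\operatorname{tr}\tilde\Sigma+u_0D=O(1)$, we get

$$\operatorname{tr}(T\mathcal I_\xi^{-1}T)=\operatorname{tr}(TFT)-\operatorname{tr}(TF\mathcal EFT)+o(1).$$

The operator $F_0=F-\sqrt{u_0}I$ satisfies $0\preceq F_0\preceq\tilde\Sigma^{1/2}$. Hence $\operatorname{tr}(TFT)\le\sqrt{u_0}D+S+o(1)$. Moreover, $F\mathcal EF-u_0\mathcal E=F_0\mathcal EF+\sqrt{u_0}\,\mathcal EF_0$ tends to zero in trace norm.

Let $\beta_k=b^{-1}\sum_je^{2\pi\mathrm ikz_j/K}$. The function $\Delta e_k+\Delta e_{-k}$ is constant and equals $2b(1-|\beta_k|^2)$. By (A.5) and convergence of Riemann sums,

$$u_0\operatorname{tr}(T\mathcal ET)=\frac{u_0\bar y}{\sigma^2}\sum_kT_k^2(b-b|\beta_k|^2)+o(1)=\frac{b-\kappa}\kappa\,\bar y+o(1).$$

Therefore

$$\operatorname{tr}(T\mathcal I_\xi^{-1}T)\le\sigma\sqrt{D/\kappa}+S-\frac{b-\kappa}\kappa\,\bar y+o(1). \tag{A.7}$$

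*The risk.* The product of the right sides of (A.6) and (A.7) is

$$\sigma^2D+\sigma\sqrt D\Big\{\sqrt\kappa\,S+\frac{S-(1-\kappa)\bar y}{\sqrt\kappa}+o(1)\Big\}. \tag{A.8}$$

Since $\tilde\Sigma\succeq\Sigma$,

$$\bar y\ge\sum_k\int_{u_1}^\infty\frac{\lambda_k}{\lambda_k+u}\,\frac{du}{\pi\sqrt u},$$

and the right side increases to $S$ as $\rho\to0$. As $\kappa\le1$, the braces in (A.8) are at most $2\sqrt\kappa S$ in the iterated limit.

In Lemma 2 the squared bias is at most $L^2K^{-2s}$. Replacing $N-N_0$ by $N$ changes the variance bound by $O(DN_0/N^2)=o(1/N)$. Now use (6) and let $\kappa(z)\to\kappa_s$. □

### A.5 Proof of Theorem 3: the lower bound

Fix $J$ and $\epsilon\in(0,1/3)$. Define

$$W(t)=\frac1D\sum_kT_k^2e^{2\pi\mathrm ikt},\qquad W_{\mathbf t}=\{W(t_j-t_k)\},\qquad H_{\mathbf t}=(\Sigma_J)_{\mathbf t}\{(\Sigma_J)_{\mathbf t}+\sigma^2I\}^{-1}.$$

The matrix $W_{\mathbf t}$ is positive semidefinite with unit diagonal. The next lemma says that any schedule gives up high-frequency information in proportion to the degrees of freedom it spends on the random effect.

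**Lemma 4** *For large $N$ and every schedule of length $m$,*

$$\frac{\sigma^2}D\sum_kT_k^2I_{\mathbf t}(e_k)\le m-(\kappa_s-\epsilon)\operatorname{tr}H_{\mathbf t}+CmK^{-3/5}.$$

*Proof* The left side equals $\sigma^2\operatorname{tr}(W_{\mathbf t}V_{\mathbf t}^{-1})$. Since $\sigma^2V_{\mathbf t}^{-1}\preceq I-H_{\mathbf t}$, it is at most $m-\operatorname{tr}(W_{\mathbf t}H_{\mathbf t})$. If $m>K^{3/5}$, the claim follows from $\operatorname{tr}H_{\mathbf t}\le J$. We may therefore assume $m\le K^{3/5}$.

Take any points $t_1,\dots,t_\ell$. Apply (7) to the pattern with points $K(t_j+n)$, $1\le j\le\ell$, $0\le n<R$. The sum over $n$ produces a Fejér kernel, and letting $R\to\infty$ gives

$$\frac1K\sum_kv(k/K)\Big|\sum_{j=1}^\ell e^{2\pi\mathrm ikt_j}\Big|^2\ge\kappa_s\ell\int v.$$

Now $T_k^2\ge(1-K^{-s})^2v(k/K)$ and $D/K\to\int v$. For large $N$, every finite list of points therefore satisfies

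$$\sum_{j,k\le\ell}W(t_j-t_k)\ge(\kappa_s-\epsilon)\ell. \tag{A.9}$$

Let $g$ have Lipschitz constant at most $C$, and put $g_j=g(t_j)$. Apply (A.9) to each set $\{j:g_j^2>x\}$ and integrate over $x>0$. This gives

$$\sum_{j,k}W(t_j-t_k)\min(g_j^2,g_k^2)\ge(\kappa_s-\epsilon)|g(\mathbf t)|^2.$$

We have $|g_jg_k-\min(g_j^2,g_k^2)|\le|g_j||g_j-g_k|$. Summation by parts gives $|tW(t)|\le C/K$ for $|t|\le1/2$. Hence

$$g(\mathbf t)^TW_{\mathbf t}g(\mathbf t)\ge(\kappa_s-\epsilon)|g(\mathbf t)|^2-CK^{-1}m^{3/2}|g(\mathbf t)|. \tag{A.10}$$

By the singular value decomposition,

$$H_{\mathbf t}=\sum_{j\le J}\frac{g^{(j)}(\mathbf t)\,g^{(j)}(\mathbf t)^T}{\sigma^2+|g^{(j)}(\mathbf t)|^2},$$

where $(g^{(j)})$ is an orthogonal transformation of $(\lambda_j^{1/2}\psi_j)_{j\le J}$. By (C3), the Lipschitz constants of these functions are bounded independently of $\mathbf t$. Thus (A.10) yields

$$\operatorname{tr}(W_{\mathbf t}H_{\mathbf t})\ge(\kappa_s-\epsilon)\operatorname{tr}H_{\mathbf t}-Cm^{3/2}/K.$$

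Finally, $m^{3/2}/K\le mK^{-7/10}$. □

We apply Lemma 3 with independent priors on the low and the high frequencies.

*Low frequencies.* Jackson's theorem approximates a Lipschitz function uniformly within $O(1/k)$ by a trigonometric polynomial of degree $k$. After orthonormalization, it gives orthonormal polynomials $\phi_1,\dots,\phi_J$ of degree at most $K^{1/3}$ with $\|\phi_j-\psi_j\|_\infty=O(K^{-1/3})$. Since $\sum_{j\le J}\lambda_jI_{\mathbf t}(\psi_j)\le\operatorname{tr}H_{\mathbf t}$,

$$\sum_{j\le J}\lambda_jI_{\mathbf t}(\phi_j)\le(1+\epsilon)\operatorname{tr}H_{\mathbf t}+C|\mathbf t|K^{-2/3}. \tag{A.11}$$

Give the coefficients of the $\phi_j$ a fixed smooth prior on $[-1,1]^J$, rescaled by $(K/N)^{1/2}$. Their contribution to $\|\alpha_l\|_s^2$ is $O(K^{-4s/3})$. Take $b_j=\beta\lambda_j^{1/2}$, where $0\le\beta=O(\sqrt D/N)$. These coordinates contribute $O(1/N)$ to $\sum b_j^2\mathcal J_j$.

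*High frequencies.* Use the functions $e_k$ with $K^{1/3}<|k|<K$, and put

$$b_k=\frac{\sigma^2T_k}N,\qquad\tau_k^2=\frac{b_k}{1-T_k},\qquad Q=\sum_k|k|^{2s}\theta_k^2,\qquad X=\sqrt K(Q-L^2).$$

All sums in this step run over that range of $k$. Let $\pi_0$ be the density of independent $N(0,\tau_k^2)$ variables. Under $\pi_0$, the definition of $K$ gives $EQ=L^2-O(K^{-2/3})$. The weights $|k|^{2s}\tau_k^2$ are $O(1/K)$, and $K\operatorname{var}Q$ has a positive limit. By Lyapunov's theorem, $X$ converges in law to a nondegenerate centred normal variable.

Choose a smooth $\chi\ge0$, not identically zero and supported in $[-2\epsilon,-\epsilon]$. Let $\pi\propto\pi_0\chi(X)^2$. Its normalizing constant is bounded away from zero. On its support $Q\le L^2-\epsilon K^{-1/2}$, so the combined prior is supported in $\Theta$ for large $N$.

Write $\partial_k\log\pi=-\theta_k/\tau_k^2+\zeta_k$, where $\zeta_k=4\sqrt K\,|k|^{2s}\theta_k\,\chi'(X)/\chi(X)$. Since $E_\pi(\theta_k\partial_k\log\pi)=-1$,

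$$\mathcal J_k=E_\pi\zeta_k^2+2\tau_k^{-2}-\tau_k^{-4}E_\pi\theta_k^2.$$

The first terms satisfy $\sum_kb_k^2E_\pi\zeta_k^2=O(K^{2s+1}/N^2)=O(1/N)$. Since $b_k/\tau_k^2=(|k|/K)^s$, the other terms satisfy

$$\sum_kb_k^2\tau_k^{-2}\le L^2K^{-2s},\qquad\sum_kb_k^2\tau_k^{-4}E_\pi\theta_k^2=K^{-2s}E_\pi Q\ge K^{-2s}(L^2-2\epsilon K^{-1/2}).$$

It follows that

$$\sum_kb_k^2\mathcal J_k\le L^2K^{-2s}+C_0\epsilon\sqrt D/N+O(1/N), \tag{A.12}$$

where $C_0$ depends only on $(s,L,\sigma)$. Also $\sum_kb_k=P_N-O(K^{1/3}/N)$.

*Combination.* Let $\Lambda=E\sum_i\operatorname{tr}H_{\mathbf t_i}$. Insert Lemma 4, (A.11) and (A.12) into (A.2), and use (6) and the budget. Uniformly over procedures,

$$\frac{\mathcal R}p\ge P_N+2\beta S_J+\Big\{(\kappa_s-\epsilon)\frac{\sigma^2D}{N^2}-(1+\epsilon)\beta^2\Big\}\Lambda-\{C_0\epsilon+o(1)\}\frac{\sqrt D}N. \tag{A.13}$$

Choose $\beta$ so that the coefficient of $\Lambda$ vanishes. Letting $N\to\infty$, then $\epsilon\to0$ and finally $J\to\infty$ proves the lower bound in (9). □

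### A.6 Proof of Corollary 4

By Mercer's theorem, we can choose $J$ with $\min_t\Sigma_J(t,t)>0$. For every nonempty schedule, $\operatorname{tr}H_{\mathbf t}$ then lies between a positive constant and $J$. Hence $\Lambda\asymp n_N$. Taking $\beta=0$ in (A.13) gives, for some $c_1>0$,

$$\mathcal R/p\ge P_N+c_1Dn_N/N^2-O(\sqrt D/N).$$

Since $P_N\asymp D/N$, this proves (a). Under the hypothesis of (b), it also gives $n_N=O(N/\sqrt D)$.

Suppose that $n_N=o(N/\sqrt D)$ along a subsequence. Take $\beta=M\sqrt D/N$ in (A.13), with $M$ fixed. The term containing $\Lambda$ is then $o(\sqrt D/N)$, so

$$\mathcal R/p-P_N\ge\{2MS_J-C_0\epsilon-o(1)\}\sqrt D/N.$$

As $M$ is arbitrary, this contradicts the hypothesis of (b). Therefore $N/n_N\asymp\sqrt D\asymp N^{1/(4s+2)}$. □
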